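# Consistency of kernel regression under switching regimes: a conditional centering approach

Claude

*Autonomous unpublished manuscript*

## Abstract

This work concerns the almost sure convergence of the functional Nadaraya-Watson estimator when the regressor switches among finitely many stationary regimes. We give a short proof of a theorem of Belzarena and Aspirot, in corrected form. We center the estimator at the mixture of regimes actually observed, and the proof reduces to one convergent series and one weighted average.

We assume a continuous regression function, a nonnegative kernel supported in $[0,1]$, switching independent of the regimes and the noise, a fourth moment bound weaker than the original one, and a bandwidth that tends to zero slowly enough. We obtain convergence almost surely on the event where the observed mixture keeps enough mass near the point of estimation. Under the original small ball hypotheses, this event has probability one if the regime frequencies converge almost surely and the limiting density is positive.

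The original statement asks only for convergence of the frequencies in mean, and it has two misprinted bandwidth limits. We show that with the misprints corrected it is either vacuous or false, and that convergence in mean does not suffice under the weaker moment bound.

*Key words:* Nadaraya-Watson, functional regression, nonstationary data, almost sure convergence

## 1. Introduction

The quality of service that a network offers to an application can be predicted from light probe traffic, once the relation between the two has been learned. Belzarena and Aspirot [1] learn this relation with a kernel estimator whose regressor is an empirical distribution function. Since the load of a network changes over time, they need a consistency result for data that are both functional and nonstationary.

More precisely, they work with the model

$$Y_i=\Phi(X_i)+\varepsilon_i,\qquad X_i=\varphi(\xi_i,Z_i),$$

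where $\xi$ is stationary, $Z$ selects one of finitely many regimes, and $\varepsilon$ is a centered noise independent of $X$. Their main theorem [1, Theorem 8] asserts that the Nadaraya-Watson estimator converges almost surely to $\Phi(x)$.

Their argument first computes the limits of the expected numerator and denominator. It then bounds the deviations from these expectations by means of Markov's inequality, an integral over the trajectories of $Z$, a multinomial expansion and Hölder's inequality.

The first contribution of this work is a proof that needs none of these steps. We compare the numerator and the denominator with their means under the observed mixture of regimes. These means need not converge, but their ratio is an average of values of $\Phi$ near $x$. The deviations from them are finite sums of terms that can be treated one at a time. Under the assumptions listed in the abstract, this gives convergence almost surely on the event where the mean of the denominator stays away from zero.

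The second contribution concerns the statement, which cannot be kept word for word. Besides the misprints, its moment hypothesis is incompatible with the positivity of the limiting denominator, which its proof requires. We replace that hypothesis by the weaker bound that the proof in [1] actually uses. The regime frequencies must then be controlled along trajectories, and we show by an example that convergence in mean is not enough. Our theorem applies whenever the denominator has the positive almost sure limit claimed in [1], so no case within reach of that argument is lost.

Section 2 sets up the estimator and the proposed centering. Section 3 gives the hypotheses and the results, and explains the corrections. Section 4 discusses earlier work and section 5 concludes. The proofs are in Appendix A, where subsection A.1 contains the whole proof of the main theorem.

## 2. Problem formulation and proposed solution

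The regressors take values in a seminormed vector space $\mathcal D$, and $Z_i\in\{z_1,\dots,z_m\}$. All maps are measurable. We fix a point $x\in\mathcal D$, to which all hypotheses refer.

Given a kernel $K$, bandwidths $h_n>0$ and a positive normalizing function $\psi$, we write $K_n(u)=K(\|u-x\|/h_n)$ and

$$f_n=\frac1{n\psi(h_n)}\sum_{i=1}^nK_n(X_i),\qquad g_n=\frac1{n\psi(h_n)}\sum_{i=1}^nY_iK_n(X_i).$$

The estimator is $\widehat\Phi_n(x)=g_n/f_n$, defined when $f_n>0$.

Let $X_i^k=\varphi(\xi_i,z_k)$ be the regressor of regime $k$, and let $\mu_k$ be its law, which does not depend on $i$. The times spent in this regime, their frequency and the *observed mixture* are

$$A^k=\{i:Z_i=z_k\},\qquad \pi_{n,k}=\frac{\operatorname{card}(A^k\cap[1,n])}{n},\qquad \nu_n=\sum_{k=1}^m\pi_{n,k}\,\mu_k .$$

We propose to center $f_n$ and $g_n$ at the random quantities

$$\bar f_n=\frac1{\psi(h_n)}\int K_n\,d\nu_n,\qquad \bar g_n=\frac1{\psi(h_n)}\int K_n\Phi\,d\nu_n .$$

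The dependence within each regime is measured with the variables of [1]. For $k=1,\dots,m$ they are

$$\tilde X_i^{k,n}=\frac{K_n(X_i^k)\big(\Phi(X_i^k)+\varepsilon_i\big)-\int K_n\Phi\,d\mu_k}{\sqrt{\psi(h_n)}},\qquad \tilde X_i^{m+k,n}=\frac{K_n(X_i^k)-\int K_n\,d\mu_k}{\sqrt{\psi(h_n)}},$$

where the integrals are assumed finite. For $B\subset\mathbb N$ and $1\le l\le 2m$ we put

$$S_n(B,l)=\frac1{\sqrt n}\sum_{i\in B\cap[1,n]}\tilde X_i^{l,n}.$$

## 3. Consistency in the nonstationary case

### 3.1. Hypotheses

We keep the numbering of [1], which has no H 8.

**H 1.** The process $\xi$ is stationary, and $Z$ is independent of $(\xi,\varepsilon)$.

**H 2.** There are constants $c_k>0$, positive functions $\psi_k$ and a set $\Delta\subset\{1,\dots,m\}$ such that $P(\|X_1^k-x\|\le h)=c_k\psi_k(h)$ for all $h>0$. As $h\to0$, the ratio $\psi_k(h)/\psi(h)$ tends to $1$ if $k\in\Delta$ and to $0$ otherwise.

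**H 3.** Each $\psi_k$ is differentiable on $(0,\infty)$, and there are constants $d_k$ with

$$\lim_{h\to0}\frac h{\psi_k(h)}\int_0^1K(u)\psi_k'(uh)\,du=d_k .$$

**H 4.** For each $k$, $E(\pi_{n,k})$ has a limit $p_k$. We write $f(x)=\sum_{k\in\Delta}p_kc_kd_k$ for the limiting density.

**H 5.** $\Phi$ is continuous at $x$.

**H 6.** $K$ is nonnegative and vanishes outside $[0,1]$.

**H 7.** $h_n\to0$ and $n\psi(h_n)\to\infty$.

**H 9.** There is a constant $C$ with $E[S_n(B,l)^4]\le C\big(\operatorname{card}(B\cap[1,n])/n\big)^2$ for all $n$, $B$, $l$.

**H 10.** $n^{\beta/2}\psi(h_n)\to\infty$ for some $0<\beta<1$.

**Remark 1.** *In [1] the limits written here as $\infty$ are printed as $0$. These are misprints: the last step of the proof in [1] uses $\psi(h_n)\ge n^{-\beta/2}$. See also proposition 3(a). In H 1 we have made explicit that $Z$ is independent of $\xi$ and $\varepsilon$ jointly. This is what [1] uses when it applies H 9 to the numerator after conditioning on $Z$.*

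We also consider the following variants.

**H 4′.** For each $k$, $\pi_{n,k}$ converges almost surely to a constant $p_k$.

**H 9′.** There is a constant $C$ with $E[S_n(B,l)^4]\le C$ for all $n$, $B$, $l$.

**H 10′.** $\sum_n(n\psi(h_n))^{-2}<\infty$.

Hypotheses H 9′ and H 10′ are implied by H 9 and H 10 respectively. Hypothesis H 4′ implies H 4, by bounded convergence.

### 3.2. Almost sure convergence

**Theorem 1.** *Assume H 1, H 5, H 6, H 7, H 9′ and H 10′. Then $f_n-\bar f_n\to0$ and $g_n-\bar g_n\to0$ almost surely. Moreover, almost surely on the event*

$$G=\Big\{\liminf_{n\to\infty}\bar f_n>0\Big\},$$

*the estimator is defined for all large $n$ and*

$$\lim_{n\to\infty}\widehat\Phi_n(x)=\Phi(x).$$

The small ball hypotheses and the regime frequencies serve only to ensure that $P(G)=1$.

**Corollary 2.** *Assume H 2, H 3 and the hypotheses of theorem 1. Then $\widehat\Phi_n(x)\to\Phi(x)$ almost surely in each of the following cases.*

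*(i) H 4′ holds and $f(x)>0$.*

*(ii) $\Delta=\{1,\dots,m\}$ and every $d_k$ is positive, with no condition on the frequencies.*

**Remark 2.** *Case (i) is the corrected form of [1, Theorem 8]. Hypotheses H 4 and H 4′ coincide when $Z$ is deterministic, as for the periodic switching simulated in [1]. Both hold when $Z$ is stationary and ergodic, or is an irreducible Markov chain.*

**Remark 3.** *The proof in [1] proceeds through the claim that $f_n\to f(x)>0$ almost surely. By the first assertion of theorem 1, this claim implies $P(G)=1$. Hence theorem 1 gives almost sure consistency in every model that satisfies its hypotheses and for which that claim is true, whether or not H 4′ holds.*

### 3.3. Why these hypotheses?

The next result justifies the changes in the statement. It plays no part in the proofs of theorem 1 and corollary 2.

**Proposition 3.**

*(a) Assume H 1, H 2, H 6 and $h_n\to0$. If $n\psi(h_n)\to0$, as printed in [1], then $P(f_n>0)\to0$.*

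*(b) Assume H 1–H 4, H 6, H 9 and $h_n\to0$. Then $f(x)=0$.*

*(c) There is a model satisfying H 1–H 7, H 9 and H 10 in which $\widehat\Phi_n(x)$ does not converge to $\Phi(x)$, even in probability.*

*(d) The same failure occurs in a model satisfying H 1–H 7, H 9′, H 10 and $f(x)>0$, with $\xi$ and $\varepsilon$ both i.i.d.*

Parts (b) and (c) settle the statement of [1] with only its misprints corrected. The inequality $f(x)>0$ appears there within the conclusion of Lemma 1. If it is not taken as a hypothesis, the theorem is false by (c). If it is, the theorem is true by (b), but only because no model satisfies its hypotheses.

The cause is that H 9 is imposed even on sets $B$ with one element. The proof in [1] uses only its consequence H 9′, so this is the natural repair. Part (d) shows that H 4 is then insufficient.

**Remark 4.** *The gap exposed by (d) lies in [1, subsection A.2]. On conditioning on $Z$, the centering $E[K_n(X_i)]$, which averages over all regimes, is replaced there by the mean in the current regime. The term left out is a multiple of $\bar f_n-E(f_n)$, which H 4 does not control.*

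## 4. Related work

The closest work is [1]. From it we take the model, the variables $\tilde X^{l,n}$, the grouping of the observations by regime, the series in H 10′ and the change of variables in subsection A.2. The mixture model is due to Perera [2]. Earlier versions of the consistency result appear in [3], and asymptotic normality is studied in [4]. We know [2, 3, 4] only through their description in [1].

For identically distributed functional data, the usual method treats the numerator and the denominator by exponential inequalities; see Ferraty and Vieu [5]. Masry [6] takes the ratio of their expectations as the bias term. Laib and Louani [7] use instead a ratio of conditional expectations given the past. Our centering is the same idea, with the regime sequence in the place of the past. Lian [8] conditions on the regressors and bounds the bias as a weighted average.

Fermín, Ríos and Rodríguez [9] prove strong consistency of kernel estimators for stationary autoregressions with Markov switching. Matsuoka and Torrent [10] treat the local linear estimator for heterogeneous, strongly mixing functional data whose small ball probabilities all have the same order. Both works derive their deviation bounds from mixing conditions. Here, as in [1], a moment bound is a hypothesis, while $Z$ need not be mixing and the regimes may have different small ball orders.

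Finally, summing fourth moments under the expectation is a standard form of Cantelli's proof of the strong law; see Williams [11, section 7.2]. None of these tools is new. Our contribution is the way they shorten the proof of [1], together with proposition 3.

## 5. Conclusions

Under a fourth moment bound and the other hypotheses of theorem 1, consistency follows from a convergent series and the continuity of $\Phi$, provided that the observed mixture keeps enough mass near $x$. The numerator and the denominator need not converge. The theorem of Belzarena and Aspirot follows in corrected form, with a positive limiting density and almost surely convergent frequencies. Convergence of the frequencies in mean cannot replace the latter condition.

## A. Proofs

### A.1. Proof of theorem 1

*The deviations tend to zero.* Grouping the observations by regime gives

$$g_n-\bar g_n=\sum_{k=1}^m\frac{S_n(A^k,k)}{\sqrt{n\psi(h_n)}},\qquad f_n-\bar f_n=\sum_{k=1}^m\frac{S_n(A^k,m+k)}{\sqrt{n\psi(h_n)}}.\tag{1}$$

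The set $A^k$ depends only on $Z$, and the variables $\tilde X_i^{l,n}$ depend only on $(\xi,\varepsilon)$. By H 1 and H 9′,

$$E\big[S_n(A^k,l)^4\big]=\sum_{B\subset\{1,\dots,n\}}P\big(A^k\cap[1,n]=B\big)\,E\big[S_n(B,l)^4\big]\le C .$$

Therefore, by monotone convergence and H 10′,

$$E\sum_{n\ge1}\left(\frac{S_n(A^k,l)}{\sqrt{n\psi(h_n)}}\right)^4\le\sum_{n\ge1}\frac C{(n\psi(h_n))^2}<\infty .$$

The series on the left is thus finite almost surely, so its terms tend to zero. Each of the $2m$ summands in (1) then tends to zero almost surely, which is the first assertion.

*The ratio of the centers tends to $\Phi(x)$.* By H 6, when $\bar f_n>0$ the ratio

$$\frac{\bar g_n}{\bar f_n}=\frac{\int K_n\Phi\,d\nu_n}{\int K_n\,d\nu_n}$$

is a weighted average of $\Phi$ over the ball $\|u-x\|\le h_n$. On $G$ it is defined for large $n$, and it tends to $\Phi(x)$ by H 5 and $h_n\to0$. Also $1/\bar f_n$ is eventually bounded on $G$. So almost surely on $G$ we have $f_n>0$ for large $n$, and

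$$\widehat\Phi_n(x)=\frac{\bar g_n+o(1)}{\bar f_n+o(1)}=\frac{\bar g_n/\bar f_n+o(1)}{1+o(1)}\longrightarrow\Phi(x).\qquad\blacksquare$$

### A.2. Proof of corollary 2

Let $k\in\Delta$ and $R=\|X_1^k-x\|$. By H 2 and H 3, $R$ has density $c_k\psi_k'$ on $(0,\infty)$. Indeed, the derivative of a monotone function is locally integrable, and a function differentiable at every point of a compact interval, with integrable derivative, is the integral of that derivative [12, Theorem 7.21]. Hence

$$I_{n,k}:=E\big[K(R/h_n)1_{\{R>0\}}\big]=c_kh_n\int_0^1K(u)\psi_k'(uh_n)\,du=\big(c_kd_k+o(1)\big)\psi(h_n).\tag{2}$$

Since $K\ge0$, we have $\int K_n\,d\mu_k\ge I_{n,k}$, and so

$$\liminf_n\bar f_n\ \ge\ \liminf_n\sum_{k\in\Delta}\pi_{n,k}c_kd_k .$$

The right side equals $f(x)$ almost surely in case (i), and is at least $\min_kc_kd_k$ in case (ii). In both cases $P(G)=1$, and theorem 1 applies. $\blacksquare$

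### A.3. Proof of proposition 3

**(a)** If $f_n>0$, then $\|X_i^k-x\|\le h_n$ for some $i\le n$ and some $k$. Thus

$$P(f_n>0)\le n\sum_{k=1}^mc_k\psi_k(h_n)=O\big(n\psi(h_n)\big)\to0 .$$

**(b)** Fix $k\in\Delta$. Take $R$ and $I_{n,k}$ as in (2), whose derivation uses only H 2, H 3, H 6 and $h_n\to0$. Put $W_n=K(R/h_n)$ and $q_n=P(0<R\le h_n)$. Then $q_n\to0$. By H 2, both $q_n$ and $P(R=0)$ are $O(\psi(h_n))$, so

$$E(W_n)=I_{n,k}+K(0)P(R=0)=O(\psi(h_n)).$$

Hypothesis H 9 with $B=\{1\}$ and $l=m+k$ reads $E[(W_n-EW_n)^4]\le C\psi(h_n)^2$. By Hölder's inequality,

$$I_{n,k}=q_nE(W_n)+E\big[(W_n-EW_n)1_{\{0<R\le h_n\}}\big]\le q_nE(W_n)+C^{1/4}\psi(h_n)^{1/2}q_n^{3/4}.$$

The right side is $O\big(\psi(h_n)q_n^{1/4}\big)=o(\psi(h_n))$. As $I_{n,k}\ge0$, (2) gives $c_kd_k=0$. This holds for every $k\in\Delta$, so $f(x)=0$.

**(c) and (d)** Take $\mathcal D=\mathbb R$, $x=0$, $\Phi=0$, $K=1_{[0,1]}$, $h_n=n^{-1/4}$ and $m=2$. Let the $\xi_i$ be exponential with mean one, the $\varepsilon_i$ uniform on $\{-1,1\}$ and $Z_1$ uniform on $\{z_1,z_2\}$, all independent. Let $Z_i=Z_1$ for every $i$. Define

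$$\varphi(t,z_2)=t^{1/4},\qquad \varphi(t,z_1)=\begin{cases}0&\text{for (c)},\\ t&\text{for (d)}.\end{cases}$$

Hypotheses H 1–H 6 hold with $c_1=c_2=1$, $p_1=p_2=1/2$, $\Delta=\{1\}$, $\psi=\psi_1$, $\psi_2(h)=1-e^{-h^4}$ and $d_2=1$. For (c), $\psi_1=1$ and $d_1=0$. For (d), $\psi_1(h)=1-e^{-h}$ and $d_1=1$, so $f(x)=1/2$. In both models $\psi(h_n)\ge n^{-1/4}/2$, which gives H 7, and H 10 with $\beta=3/4$.

For fixed $n$ and $l$, the $\tilde X_i^{l,n}$ are i.i.d. and centered. They are bounded by $\psi(h_n)^{-1/2}$, and their variance is at most $\max_k\psi_k(h_n)/\psi(h_n)=1$. Their fourth moment is therefore at most $1/\psi(h_n)$. With $b=\operatorname{card}(B\cap[1,n])$,

$$E\big[S_n(B,l)^4\big]\le\frac{b/\psi(h_n)+3b^2}{n^2}.$$

For (c) this is at most $4(b/n)^2$, so H 9 holds. For (d) it is at most $5$, so H 9′ holds.

On $\{Z_1=z_2\}$, the weight $K_n(X_i)$ equals one if $\xi_i\le1/n$ and zero otherwise. Exactly one index $i\le n$ satisfies $\xi_i\le1/n$ with probability

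$$n\big(1-e^{-1/n}\big)e^{-(n-1)/n}=n\big(e^{1/n}-1\big)e^{-1}\ge e^{-1},$$

and then $\widehat\Phi_n(x)=\varepsilon_i=\pm1$. Hence, for every $n$,

$$P\big(f_n>0,\ |\widehat\Phi_n(x)-\Phi(x)|=1\big)\ge\frac1{2e}.\qquad\blacksquare$$

**Remark 5.** *If $Z$ in model (d) is replaced by the sequence that alternates between $z_1$ and $z_2$, all the hypotheses of corollary 2(i) hold. The corrected theorem is therefore not vacuous.*
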